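\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\net}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Solve}{Solve}
\DeclareMathOperator{\Step}{Step}
\DeclareMathOperator{\Refine}{Refine}
\DeclareMathOperator{\Prune}{Prune}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Phase Retrieval from Mostly Overestimated Gaussian Measurements via Convex Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

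\begin{document}
\maketitle

\begin{abstract}
We study real phase retrieval when most measurements are corrupted. The data are $b_i=|\ip{a_i}{x_0}|+\eta_i$, where the $a_i\in\R^n$ are known i.i.d.\ standard Gaussian vectors and $\eta$ is chosen by an adversary who sees them. We assume that $\eta_i=0$ for at least an $\alpha$ fraction of the indices and $\eta_i<0$ for at most a $\delta$ fraction. Let $D=(1+\delta/\alpha)^2\log(2/(\alpha+\delta))$. We show that $n^{O(D)}$ measurements and time $n^{O(D)}2^{O(D^5)}$ suffice to compute, with high probability and without an anchor, a list of at most $8/\alpha$ vectors that contains $x_0$ or $-x_0$ \emph{exactly}. Time is counted in real arithmetic, with convex programs solved exactly. For $\delta=O(\alpha)$ the cost is quasi-polynomial in $n$ and $1/\alpha$. Conversely, for small $\alpha$, every $\delta$ and $n\ge D^3$, a statistical query algorithm needs $e^{\Omega(\sqrt n)}$ queries or tolerance $n^{-\Omega(D)}$. The algorithm rests on the Markov--Stieltjes polynomials and on a multiplicative central limit theorem for pseudo-distributions.
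\end{abstract}

\section{Introduction}

Gross errors in magnitude data often have a preferred sign. Stray light and hot pixels add intensity to a detector, whereas dead pixels and occlusions remove it. The theory of robust phase retrieval usually counts these errors together and requires them to be a minority. A small constant fraction is tolerated by a variant of PhaseLift \cite{Hand} and by median-truncated gradient descent \cite{ZCL}, and recent algorithms allow the measurement vectors to be corrupted as well \cite{DB}. For the nonconvex least absolute deviation fit to Gaussian magnitudes, the largest tolerable adversarial fraction is about $0.2043$ \cite{HLX}.

Linear programming suggests that the two signs should be counted separately. PhaseMax \cite{BR,GS} maximizes correlation with an anchor vector subject to $|\ip{a_i}{x}|\le b_i$, so an overestimate still gives a valid constraint. Hand and Voroninski \cite{HV} added penalized slack variables to obtain RobustPhaseMax, and observed that its optimal slack is supported on the underestimates. Their theorem nevertheless allows only a small fraction of errors of either sign, and it needs an accurate anchor. This raises the question of how much each kind of error really costs.

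Once corruptions are in the majority, several signals can explain the data, and one asks for a short list \cite{CSV}. For linear regression with an $\alpha$ fraction of clean data, sum-of-squares algorithms produce such a list from $(n/\alpha)^{O(1/\alpha^4)}$ samples \cite{KKK,RY}, and exact recovery is also possible \cite{IK}. Statistical query algorithms need an exponent polynomial in $1/\alpha$ \cite{DKPPS}. The model of \cite{KKK,RY,DKPPS} is incomparable with ours. It lets the outliers have arbitrary measurement vectors, but it does not let the adversary choose which measurements are clean. Corruption of the responses alone is studied, for minority corruption, in \cite{DGKPX}.

One-sided errors are known to help in two neighboring problems. In max-affine regression \cite{GPGR}, the responses overestimate each linear piece, and a polynomial-time algorithm was recently given in \cite{Zhou}. There the overestimates come from the other pieces and not from an adversary. The work closest to ours is that of Diakonikolas, Ren and Zarifis \cite{DRZ} on Gaussian halfspaces with one-sided adversarial label noise. They obtain a logarithmic exponent of the dimension and a matching lower bound. However, their method searches at random in a subspace found from moment tensors. When bias and accuracy are both of order $\alpha$, this contributes a factor $2^{\mathrm{poly}(1/\alpha)}$ to their bound. A similar factor appears in the general method of \cite{DIKZ}.

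We treat real Gaussian measurements of which an $\alpha$ fraction are clean, at most a $\delta$ fraction are underestimates, and the rest are arbitrary overestimates. We give an exact list recovery algorithm and a statistical query lower bound whose exponents of $n$ agree up to a universal constant, for all small $\alpha$ and all $\delta$. The exponent is quadratic in the number of underestimates per clean measurement, and overestimates enter it only through a logarithm. In particular, if underestimates are no more common than clean measurements, the total running time is quasi-polynomial even when $\alpha=1/\mathrm{poly}(n)$. We know of no earlier quasi-polynomial algorithm for this problem, even for $\delta=0$.

The result concerns complexity and is not a practical method. The algorithm lifts to high-order tensors, and its constants are large. The lower bound applies only to statistical query algorithms, and we do not show that the dimension-free factor in our running time is necessary.

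\section{Main results}

Let $a_1,\dots,a_m\sim\mathcal N(0,I_{n\times n})$ be independent, and let $b\in\R^m$. Given $x_0\in\R^n$, write $b_i=|\ip{a_i}{x_0}|+\eta_i$. We allow the clean measurements a noise level $\sigma\ge0$, and say that $x_0$ is \emph{$(\alpha,\delta,\sigma)$-consistent} with $b$ if
\begin{equation}\label{consistent}
\#\{i:|\eta_i|\le\sigma\}\ge\alpha m\qquad\text{and}\qquad\#\{i:\eta_i<-\sigma\}\le\delta m .
\end{equation}
Throughout, $n\ge2$, $0<\alpha\le1/2$, $0\le\delta\le1-\alpha$, and
\[
D=D(\alpha,\delta)=\Bigl(1+\frac\delta\alpha\Bigr)^2\log\frac{2}{\alpha+\delta}.
\]
Thus $D\le4\log(2/\alpha)$ when $\delta\le\alpha$. When the signs are unrestricted, $\delta=1-\alpha$ and $D=\alpha^{-2}\log2$. Running times count real arithmetic operations, and a linear or semidefinite program is regarded as exactly solvable in time polynomial in its size.

\begin{theorem}\label{thm:upper}
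There are a universal constant $C$ and a randomized algorithm with the following property. If $m\ge n^{CD}$, then with probability at least $1-e^{-\sqrt m}$ over the $a_i$, the following holds simultaneously for all $b\in\R^m$. Given $(a_i,b_i)_{i\le m}$, $\alpha$ and $\delta$, the algorithm runs in time $m^C2^{CD^5}$ and returns a list $\cL$ of at most $8/\alpha$ vectors. With probability at least $0.99$ over its own randomness, for every $\sigma\ge0$ and every $x_0$ that is $(\alpha,\delta,\sigma)$-consistent with $b$,
\[
\min_{x\in\cL}\ \min\bigl(\|x-x_0\|_2,\|x+x_0\|_2\bigr)\le C\sigma/\alpha^4 .
\]
In particular, if $\sigma=0$ then $\cL$ contains $x_0$ or $-x_0$.
\end{theorem}

The list size has the right order. If $x_1,\dots,x_k$ are orthonormal and $b_i=\max_j|\ip{a_i}{x_j}|$, then each $x_j$ has about $m/k$ clean measurements and no underestimates. When $\sigma=0$, one further trusted Gaussian measurement almost surely picks $\pm x_0$ out of the list.

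A statistical query algorithm \cite{Kearns} with tolerance $\Delta$ adaptively chooses measurable functions $q:\R^n\times\R\to[-1,1]$ and receives $\E\,q(a,b)$ up to an error of at most $\Delta$. Answering such a query by averaging takes about $\Delta^{-2}$ measurements.

\begin{theorem}\label{thm:lower}
There are universal constants $c,\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and $0\le\delta\le1-\alpha$, there is a random pair $(z,b)$ with
\[
z\sim\mathcal N(0,1),\qquad \PP(b=|z|)\ge2\alpha,\qquad\PP(b<|z|)\le\delta/2
\]
for which the following holds. Let $n\ge D^3$, let $x_0$ be uniform on the unit sphere, let $a\sim\mathcal N(0,I_{n\times n})$, and draw $b$ from its conditional law given $z=\ip{a}{x_0}$. Suppose that an algorithm makes at most $e^{\sqrt n/8}$ queries with tolerance $n^{-cD}$ and returns at most $e^{\sqrt n/8}$ unit vectors. Then, for some valid answers to the queries, the probability that it returns an $x$ with $|\ip{x}{x_0}|>n^{-1/4}$ is at most $3e^{-\sqrt n/8}$.
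\end{theorem}

As in PhaseMax, a missing sign can be treated as one more overestimate. Call $\theta\in\R^n$ \emph{$(\alpha,\delta,\sigma)$-admissible} if \eqref{consistent} holds with the linear residuals $b_i-\ip{a_i}{\theta}$ in place of $\eta_i$.

\begin{proposition}\label{prop:linear}
If $x_0$ is $(\alpha,\delta,\sigma)$-consistent with $b$, then $x_0$ or $-x_0$ is $(\alpha/2,\delta,\sigma)$-admissible.
\end{proposition}

Indeed, both residuals $b_i\mp\ip{a_i}{x_0}$ are at least $\eta_i$, and one of them equals $\eta_i$. Our algorithm approximates all admissible vectors, so Theorem \ref{thm:upper} holds for linear regression too.

The algorithm alternates between two convex programs. The first is a one-sided form of RobustPhaseMax on a subset $J$ of the measurements, with anchor $\sum_{i\in J}a_i$:
\begin{equation}\label{LP}
\begin{array}{ll}
\max&\bigl\langle\sum_{i\in J}a_i,\,x\bigr\rangle-2\ip{1}{e}\\[.4em]
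\text{s.t.}&\ip{a_i}{x}\le b_i+e_i,\quad e_i\ge0,\quad i\in J,\qquad x\in\R^n,\ e\in\R^J.
\end{array}
\end{equation}
This program makes the recovery exact. The second is the semidefinite program \eqref{SDP} below, which supplies directions from a current guess toward $\theta$. Its constraints force many one-dimensional projections of a feasible pseudo-distribution to differ from a Gaussian by a constant \emph{factor}. The gradient of this discrepancy gives a direction with correlation $1/\mathrm{poly}(D)$, even though the discrepancy may be as small as $\alpha$ in absolute terms. This is how we avoid a search of size $2^{\mathrm{poly}(1/\alpha)}$ when $\delta=O(\alpha)$.

\section{Proofs}

Let $\gamma$ be the standard Gaussian measure on $\R$, let $\varphi$ be its density, and let $z\sim\gamma$ and $a\sim\mathcal N(0,I_{n\times n})$. The orthonormal Hermite polynomials $h_k$ satisfy $h_k'=\sqrt k\,h_{k-1}$. Unless another measure is named, $L^q$ norms are Gaussian. A polynomial $G$ of degree at most $k$ satisfies the hypercontractive inequalities \cite[Theorems 9.21 and 9.22, and Section 11.1]{OD}
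\begin{equation}\label{hyper}
\|G\|_{L^q}\le(q-1)^{k/2}\|G\|_{L^2}\quad(q\ge2),\qquad\|G\|_{L^2}\le e^k\|G\|_{L^1}.
\end{equation}
For a sufficiently large universal constant $C_0$, set
\[
d=\lceil C_0D\rceil,\qquad s=\frac1{3\sqrt d},\qquad\rho=d^{-4/3},\qquad\tau=(2\rho)^{8d}.
\]
The definition of $D$ gives $\frac12\log(2/\alpha)\le D\le\alpha^{-2}$. Hence $d$ exceeds any fixed multiple of $\log(2/\alpha)$ that we need, and $\sqrt d=O(1/\alpha)$. The constant $C$ in Theorem \ref{thm:upper} is chosen after $C_0$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We have $D(\alpha/2,\delta)\le8D(\alpha,\delta)$. By Proposition \ref{prop:linear}, it therefore suffices to find at most $4/\alpha$ vectors such that every $(\alpha,\delta,\sigma)$-admissible vector is within $O(\sigma/\alpha^4)$ of one of them. We work on the event $E$ of Lemma \ref{lem:event}, which depends only on the $a_i$. Fix $\sigma$ and an admissible $\theta$, and write
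\begin{equation}\label{notation}
\begin{gathered}
\eps_i=b_i-\ip{a_i}{\theta},\qquad N(t)=\frac{\#\{i:|\eps_i|\le t\}}m,\\
\nu=2^{-15}\alpha^4,\qquad\Lambda=\frac2{\sqrt\nu},\qquad r_*=\sigma\max\Bigl(12\sqrt d,\frac8\alpha\Bigr).
\end{gathered}
\end{equation}
Call $i$ \emph{clean} if $|\eps_i|\le\sigma$. Lemmas \ref{lem:solve}, \ref{lem:prune} and \ref{lem:step} construct three operations on finite nonempty sets $\cL\subset\R^n$. None of them uses $\theta$ or $\sigma$. They satisfy:
\begin{itemize}
\item[(a)] $|\Solve(\cL)|\le m|\cL|$. If $R=\max(\dist(\theta,\cL),\sigma)$, $t\ge\sigma$ and $N(t)\ge N(3\Lambda R)-\nu$, then $\dist(\theta,\Solve(\cL))\le128t/\alpha^2$.
\item[(b)] $|\Prune(\cL)|\le4/\alpha$ and $\dist(\theta,\Prune(\cL))\le400\alpha^{-5/2}(\dist(\theta,\cL)+\sigma)$.
\item[(c)] $|\Step(\cL)|\le d^{O(d)}|\cL|$ and $\dist(\theta,\Step(\cL))\le\max(e^{-\rho^2/4}\dist(\theta,\cL),r_*)$.
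\end{itemize}
The distance bound in (c) holds when the calls to the randomized procedure of Lemma \ref{lem:directions} succeed. We assume this for now.

Let $\omega=\alpha^5/(10^6\Lambda)$, and let $\Refine$ consist of $\lceil4\rho^{-2}\log(1/\omega)\rceil=O(d^{11/3})$ successive applications of $\Step$. It multiplies the size of a list by at most $2^{O(d^5)}$, and it reduces a distance $r$ to at most $\max(\omega r,r_*)$. The algorithm starts from $\cL_0=\{0\}$, computes
\[
\cS_j=\Refine(\Solve(\cL_j)),\qquad\cL_{j+1}=\Prune(\cS_j),\qquad j=0,\dots,\lceil1/\nu\rceil,
\]
and returns $\Prune(\bigcup_j\cS_j)$.

We claim that $\dist(\theta,\cS_j)\le r_*$ for some $j$. Suppose not. Let $R_j=\max(\dist(\theta,\cL_j),\sigma)$, and let $t_j$ be the least $t\ge\sigma$ with $N(t)\ge N(3\Lambda R_j)-\nu$. By (a) and (c),
\[
\sigma\le r_*<\dist(\theta,\cS_j)\le128\,\omega t_j/\alpha^2 .
\]
In particular $t_j>0$, and (b) gives
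\[
\sigma\le3\Lambda R_{j+1}\le3\Lambda\cdot800\alpha^{-5/2}\cdot128\,\omega t_j/\alpha^2<t_j .
\]
The minimality of $t_j$ now implies $N(3\Lambda R_{j+1})<N(3\Lambda R_j)-\nu$. Since $0\le N\le1$, this cannot hold in more than $1/\nu$ consecutive rounds. The claim follows. By (b), the output contains a vector within $800\alpha^{-5/2}r_*=O(\sigma/\alpha^4)$ of $\theta$.

The number of linear programs and of calls to Lemma \ref{lem:directions} is bounded in advance by some $K=m2^{O(d^5)}$. Run each call with failure probability $1/(100K)$. All calls then succeed with probability at least $0.99$, on an event that does not depend on $\theta$ or $\sigma$. The total time is $m^{O(1)}2^{O(d^5)}$.
\end{proof}

The next proof follows the hidden direction method of \cite{DKS}; see \cite{DPLB} for single-index models. Our distributions have atoms, so their $\chi^2$ divergences from the reference law are infinite. That finiteness can be dispensed with was shown in \cite{DKRS}, and we include a direct argument.

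\begin{proof}[Proof of Theorem \ref{thm:lower}]
Lemma \ref{lem:instance} gives a pair $(z,b)$ with the stated probabilities and an integer $\ell=\Omega(D)$ such that $\zeta_k(b)=\E[h_k(z)\mid b]$ vanishes for $1\le k\le\ell$. By Jensen's inequality, $\E\,\zeta_k(b)^2\le1$ for all $k$. Choose $c$ so that $8cD\le\ell$, and put $\Delta=n^{-cD}$. By decreasing $\alpha_0$, we may assume that $D$, and hence $n$, is large.

Let $P_x$ be the law of $(a,b)$ when $x_0=x$, and let $P_0$ be the product of its two marginals. For $0<t<1$, let $P_x^t$ be obtained from $P_x$ by replacing $a$ with $ta+\sqrt{1-t^2}\,a'$, where $a'$ is an independent standard Gaussian vector. By Mehler's formula, $P_x^t$ has density $\sum_kt^k\zeta_k(b)h_k(\ip{a}{x})$ in $L^2(P_0)$.

For a subset $B$ of the sphere with normalized measure $\beta>0$, let $P_B$ and $P_B^t$ be the averages of these laws over $x\in B$. If $x,x'$ are independent and uniform in $B$, then
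\[
\chi^2(P_B^t\,\|\,P_0)=\E\sum_{k>\ell}t^{2k}\,\E[\zeta_k(b)^2]\,\ip{x}{x'}^k
\le\E\frac{|\ip{x}{x'}|^{\ell+1}}{1-|\ip{x}{x'}|}
\le2n^{-(\ell+1)/4}+\frac{e^{-\sqrt n/3}}\beta .
\]
For the last inequality, split at $|\ip{x}{x'}|=n^{-1/4}$. A coordinate $w$ of a uniform unit vector has density at most $\sqrt n(1-w^2)^{(n-3)/2}$, so
\begin{equation}\label{cap}
\E\frac{\one_{|w|>n^{-1/4}}}{1-|w|}\le4\sqrt n\,(1-n^{-1/2})^{(n-5)/2}\le e^{-\sqrt n/3}.
\end{equation}
As $t\to1$, $P_B^t$ converges weakly to $P_B$. The total variation norm is weakly lower semicontinuous and is bounded by the square root of the $\chi^2$ divergence. Every query $q$ therefore satisfies
\[
(\E_{P_B}q-\E_{P_0}q)^2\le2n^{-(\ell+1)/4}+e^{-\sqrt n/3}/\beta\le\Delta^2/2+e^{-\sqrt n/3}/\beta .
\]
Taking $B=\{x:\E_{P_x}q-\E_{P_0}q>\Delta\}$ gives $\beta\le2\Delta^{-2}e^{-\sqrt n/3}\le e^{-\sqrt n/4}$, where we used $D\le n^{1/3}$. The same bound holds for $-q$.

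Answer each query by $\E_{P_0}q$ if this is valid, and exactly otherwise. Fix the randomness of the algorithm, and consider the run in which all answers are $\E_{P_0}q$. Its queries and output do not depend on $x_0$. The actual run differs from it with probability at most $2e^{\sqrt n/8}e^{-\sqrt n/4}$. By \eqref{cap}, its output contains an $x$ with $|\ip{x}{x_0}|>n^{-1/4}$ with probability at most $e^{\sqrt n/8}e^{-\sqrt n/3}$. Adding the two bounds proves the theorem.
\end{proof}

It remains to establish the lemmas. The first collects the properties of the measurement vectors that we use.

\begin{lemma}\label{lem:event}
If $m\ge n^{CD}$, then the following hold on an event $E$ of probability at least $1-e^{-\sqrt m}$.
\begin{itemize}
\item[(i)] $\sum_i\ip{a_i}{h}^2\le4m\|h\|_2^2$ for all $h\in\R^n$. In particular, at most $4m/t^2$ indices have $|\ip{a_i}{h}|>t\|h\|_2$.
\item[(ii)] $\bigl|\frac1m\#\{i:Q(a_i)>0\}-\PP(Q(a)>0)\bigr|\le100^{-d}$ for all polynomials $Q$ on $\R^n$ of degree at most $2d$.
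\item[(iii)] If $\beta\ge\alpha^2/16$, $|J|\ge\beta m$ and $h\in\R^n$, then $|\ip{a_i}{h}|\ge\beta\|h\|_2/4$ for at least half of the $i\in J$.
\end{itemize}
\end{lemma}

\begin{proof}
For $m\ge4n$, (i) fails with probability at most $2e^{-m/8}$ \cite[Corollary 5.35]{V12}. The sets $\{Q>0\}$ have VC dimension at most $V=(n+1)^{2d}$, so the expected supremum in (ii) is $O(\sqrt{V/m})$ \cite[Theorem 8.3.23]{V18}. For large $C$ this is at most $100^{-d}/2$. By the bounded differences inequality, (ii) then fails with probability at most $\exp(-100^{-2d}m/2)$. For large $C$, the two failure probabilities sum to at most $e^{-\sqrt m}$. Finally, (ii) shows that at most $(\beta/5+100^{-d})m\le\beta m/2$ indices have $|\ip{a_i}{h}|<\beta\|h\|_2/4$, which gives (iii).
\end{proof}

The next two lemmas construct $\Solve$ and $\Prune$. We keep the notation \eqref{notation}. For $x\in\R^n$, let $J_k(x)$ consist of the $k$ indices with the smallest residuals $|b_i-\ip{a_i}{x}|$, with ties broken arbitrarily.

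\begin{lemma}\label{lem:solve}
Let $\Solve(\cL)$ consist of one optimal vector of \eqref{LP} for each $J=J_k(x)$ with $x\in\cL$ and $1\le k\le m$. On $E$, property (a) holds.
\end{lemma}

\begin{proof}
Since $2\max(w,0)-w=|w|$, program \eqref{LP} minimizes the sum of the absolute residuals over $J$. In particular, its optimum is attained. Take $x\in\cL$ with $\|x-\theta\|_2\le R$, and let
\[
J=\{i:|b_i-\ip{a_i}{x}|\le2\Lambda R\},\qquad X=\{i:|\ip{a_i}{x-\theta}|>\Lambda R\},\qquad\Omega=\{i\in J:|\eps_i|>t\}.
\]
By Lemma \ref{lem:event}(i), $|X|\le\nu m$. Every clean index outside $X$ lies in $J\setminus\Omega$, so $|J\setminus\Omega|\ge\alpha m/2$, and $J$ is one of the sets $J_k(x)$. Every $i\in J\setminus X$ has $|\eps_i|\le3\Lambda R$, so the assumption on $t$ gives $|\Omega|\le2\nu m$.

Let $\theta+h$ be optimal for this $J$. Then $\sum_J|\eps_i-\ip{a_i}{h}|\le\sum_J|\eps_i|$, and hence
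\[
\frac{\alpha^2m}{32}\|h\|_2\le\sum_{J\setminus\Omega}|\ip{a_i}{h}|\le2\sum_{J\setminus\Omega}|\eps_i|+\sum_\Omega|\ip{a_i}{h}|\le2tm+2\sqrt{2\nu}\,m\|h\|_2 .
\]
The first inequality is Lemma \ref{lem:event}(iii) with $\beta=\alpha/2$, and the last uses Cauchy--Schwarz and Lemma \ref{lem:event}(i). As $2\sqrt{2\nu}=\alpha^2/64$, we get $\|h\|_2\le128t/\alpha^2$.
\end{proof}

\begin{lemma}\label{lem:prune}
Let $W(x)=J_{\lceil\alpha m/2\rceil}(x)$, and let $w(x)$ be the largest residual of $x$ on $W(x)$. Scan $\cL$ in increasing order of $w$. Keep $x$ if at least $\alpha m/4$ indices of $W(x)$ lie in no set $W(x')$ with $x'$ already kept. Let $\Prune(\cL)$ be the set of kept vectors. On $E$, property (b) holds.
\end{lemma}

\begin{proof}
Each kept vector covers at least $\alpha m/4$ new indices, so at most $4/\alpha$ are kept. Let $x\in\cL$ be closest to $\theta$, at distance $r$. By Lemma \ref{lem:event}(i), at least $\alpha m/2$ clean indices have $|\ip{a_i}{x-\theta}|\le3r/\sqrt\alpha$. Thus $w(x)\le\sigma+3r/\sqrt\alpha$.

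If $x$ is not kept, then some kept $x'$ has $w(x')\le w(x)$ and $|W(x)\cap W(x')|\ge\alpha^2m/16$. On this intersection $|\ip{a_i}{x-x'}|\le2w(x)$. Lemma \ref{lem:event}(iii) gives $\|x-x'\|_2\le128w(x)/\alpha^2$, and (b) follows from the triangle inequality.
\end{proof}

The next four lemmas construct $\Step$. We begin with polynomials that measure the mass near a point and the mass above it. They are the classical polynomials of Markov and Stieltjes \cite[Section 3.41]{Szego}.

\begin{lemma}\label{lem:poly}
For $|y|\le\sqrt d$, there are nonnegative polynomials $f_y,g_y$ of degree at most $2d-2$ such that $f_y\ge1/4$ on $[y-s,y]$, $g_y\le f_y+\one_{(y,\infty)}$ on $\R$, and
\[
\E f_y(z)\le60\,e^{-y^2/2}/\sqrt d,\qquad\E g_y(z)\ge\PP(z>y).
\]
\end{lemma}

\begin{proof}
Let $H=(h_0,\dots,h_{d-1})$, let $L(x)=\ip{H(x)}{H(y)}/\|H(y)\|_2^2$, and let $f_y=L^2$. We have $H'=AH$ for a constant matrix with $\|A\|\le\sqrt d$. Thus $H(x)=e^{(x-y)A}H(y)$, and $|L(x)-1|\le e^{1/3}-1<1/2$ for $|x-y|\le s$.

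By orthonormality, $\E f_y(z)=\|H(y)\|_2^{-2}$. Mehler's formula states that
\[
S(t):=\sum_{k\ge0}t^kh_k(y)^2=(1-t^2)^{-1/2}\exp\Bigl(\frac{ty^2}{1+t}\Bigr),\qquad0<t<1 .
\]
Take $t=1-6/d\ge1/2$, so that $t/(1+t)\ge1/2-2/d$. The terms with $k\ge d$ sum to at most $t^{d/2}S(\sqrt t)$. Since $y^2\le d$,
\[
\|H(y)\|_2^2\ge S(t)-t^{d/2}S(\sqrt t)\ge\Bigl(\frac{e^{-2}}{\sqrt{12}}-\frac{e^{-3}}{\sqrt6}\Bigr)\sqrt d\,e^{y^2/2}\ge\frac{\sqrt d\,e^{y^2/2}}{60}.
\]

Let $k\le d-1$ be the degree of $L$. By the Christoffel--Darboux formula, $(x-y)L(x)$ is a combination of $h_{k+1}$ and $h_k$, so it has $k+1$ distinct real zeros $y,z_1,\dots,z_k$ \cite[Theorem 3.3.4]{Szego}. Let $g_y$ be the polynomial of degree at most $2k$ with
\[
g_y(y)=1,\qquad g_y(z_j)=\one_{z_j>y},\qquad g_y'(z_j)=0 .
\]
We claim that $g_y\ge\one_{[y,\infty)}$. If no $z_j$ is below $y$, then $g_y\equiv1$. Otherwise, consider the $k$ gaps between consecutive points of $\{y,z_1,\dots,z_k\}$. Rolle's theorem gives a zero of $g_y'$ in each gap except the one whose right endpoint is $y$. Together with the $z_j$ these are $2k-1$ zeros, so they are simple and there are no others. As $g_y$ increases across the exceptional gap, its local minima are exactly the $z_j$, which proves the claim. The same argument, reflected, gives $1-g_y+L^2\ge\one_{(-\infty,y]}$. This is the required upper bound on $g_y$.
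\end{proof}

A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $8d$ in $u\in\R^n$ such that $\pE1=1$, $\pE\,Q^2\ge0$ and $\pE[(\|u\|_2^2-1)Q]=0$ whenever the degrees permit. Evaluation at a unit vector is an example. Pseudo-expectations satisfy Cauchy--Schwarz, and they form a compact convex set defined by a semidefinite constraint of size $n^{O(d)}$. For a unit vector $v$, we have $0\le\pE\ip{u}{v}^{8d}\le1$, because $\|u\|_2^{8d}-\ip{u}{v}^{8d}$ is a sum of squares. Since $\E_a\ip{a}{u}^{2k}=\|u\|_2^{2k}\,\E z^{2k}$, every univariate polynomial $q$ of degree at most $8d$ satisfies
\begin{equation}\label{mean}
\E_a\,\pE\,q(\ip{a}{u})=\E\,q(z).
\end{equation}

Give the univariate polynomials of degree less than $d$ the $L^2$ norm. Fix a $1/4$-net $\net$ of the unit sphere of this space with $|\net|\le10^d$. A maximal $2/9$-separated subset of a fine grid on the sphere is such a net, and can be found in time $d^{O(d)}$. Given $\pE$, define
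\[
F_p(a)=\pE\,p(\ip{a}{u})^2,\qquad v_p(a)=\frac{\nabla F_p(a)}{\|\nabla F_p(a)\|_2},\qquad Y(a)=\max_{p\in\net}\pE\ip{u}{v_p(a)}^{8d},
\]
with $v_p(a)=0$ if the gradient vanishes.

The following lemma is the main step. It says that either these gradients find a direction in which $\pE$ has a large moment, or typical projections of $\pE$ are Gaussian up to a small relative error. It is a multiplicative analogue, for pseudo-expectations, of the theorem on typical projections in \cite{DF}. Rounding by reweighting with random linear forms goes back to \cite{BKS}.

\begin{lemma}\label{lem:clt}
If $\|Y\|_{L^d}\le2\tau$, then $\PP(|F_p(a)-1|>1/4)\le100^{-d}$ for every $p\in\net$.
\end{lemma}

\begin{proof}
Let $\Gamma=\max_{p\in\net}\|F_p-1\|_{L^d}$, which is finite. Let $Z(a)$ be the operator norm of the quadratic form $p\mapsto F_p(a)-\|p\|_{L^2}^2$. Then $Z\le2\max_{p\in\net}|F_p-1|$ \cite[Lemma 5.4]{V12}, and so
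\[
\|Z\|_{L^d}\le2|\net|^{1/d}\,\Gamma\le20\Gamma .
\]

Fix $p\in\net$ and $a$. Let $w=\ip{u}{v_p(a)}$ and $\lambda=10^{-4}/d$, and evaluate $p$ and $p'$ at $\ip{a}{u}$. With $G(a)=\pE\,p^4$, we have
\begin{align}
\|\nabla F_p(a)\|_2=2\,\pE[p\,p'w]
&\le\lambda\sqrt d\,\Bigl(\tfrac1d\,\pE[(p')^2]+\pE[p^2(w/\lambda)^2]\Bigr)\notag\\
&\le\lambda\sqrt d\,\Bigl(\tfrac1d\,\pE[(p')^2]+\pE[p^2]+\pE[p^2(w/\lambda)^{4d}]\Bigr)\notag\\
&\le\lambda\sqrt d\,\Bigl(2+2Z(a)+\lambda^{-4d}\sqrt{G(a)Y(a)}\Bigr).\label{grad}
\end{align}
The first inequality expands a square. The second holds because $1+t^{4d}-t^2$ is nonnegative on $\R$, and so is a sum of squares. The third uses $\|p'\|_{L^2}^2\le d$ and Cauchy--Schwarz.

The function $G$ is a nonnegative polynomial of degree at most $4d$. By \eqref{mean} and \eqref{hyper}, $\|G\|_{L^1}=\E\,p(z)^4\le9^d$, and hence $\|G\|_{L^d}\le d^{2d}e^{4d}9^d\le(23d)^{2d}$. For large $d$, it follows that
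\begin{align*}
\lambda^{-4d}\|\sqrt{GY}\|_{L^d}&\le\lambda^{-4d}\,\|G\|_{L^d}^{1/2}\,\|Y\|_{L^d}^{1/2}\\
&\le\sqrt2\,\bigl(23d\,(2\rho/\lambda)^4\bigr)^d=\sqrt2\,\bigl(368\cdot10^{16}\,d^{-1/3}\bigr)^d\le1 .
\end{align*}
The Maurey--Pisier inequality \cite[Theorem 2.2]{Pisier} gives, for any polynomial $F$,
\[
\|F-\E F\|_{L^d}\le\tfrac\pi2\,\|z\|_{L^d}\,\bigl\|\|\nabla F\|_2\bigr\|_{L^d}\le2\sqrt d\,\bigl\|\|\nabla F\|_2\bigr\|_{L^d}.
\]
By \eqref{mean}, $\E F_p=1$. Inserting \eqref{grad} and maximizing over $p$ yields $\Gamma\le2\cdot10^{-4}(3+40\Gamma)$, so $\Gamma\le1/400$. Markov's inequality for the $d$th moment completes the proof.
\end{proof}

For $y\in\R^m$, let $B=\{i:|y_i|\le\sqrt d\}$. Say that a unit vector $u_0$ \emph{fits} $y$ if at least $7\alpha m/8$ indices in $B$ satisfy $0\le y_i-\ip{a_i}{u_0}\le s$, and at most $\delta m$ indices in $B$ satisfy $y_i<\ip{a_i}{u_0}$.

\begin{lemma}\label{lem:directions}
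Let $m\ge n^{CD}$ and assume $E$. Given $y\in\R^m$ and $0<\beta<1/2$, a randomized procedure returns $d^{O(d)}$ unit vectors in time $m^{O(1)}d^{O(d^2)}\log(1/\beta)$. With probability at least $1-\beta$, every $u_0$ that fits $y$ has $\ip{u_0}{v}\ge\rho$ for some returned $v$.
\end{lemma}

\begin{proof}
Let $\kappa=1+\delta/\alpha$ and $k=\lceil(1-\alpha/8)m\rceil$. Put $\psi_i=2f_{y_i}-g_{y_i}/(16\kappa)$ for $i\in B$, and $\psi_i=0$ otherwise. For a tensor $M$ of order $8d$, consider the program
\begin{equation}\label{SDP}
\begin{array}{ll}
\min&\|\pE\,u^{\otimes8d}-M\|_F\\[.4em]
\text{s.t.}&\pE\,\psi_i(\ip{a_i}{u})\ge t-e_i,\quad e_i\ge0,\quad i=1,\dots,m,\qquad kt-\ip{1}{e}\ge\alpha m/8,
\end{array}
\end{equation}
over pseudo-expectations $\pE$, $t\in\R$ and $e\in\R^m$. It has size $m^{O(1)}$. The sum of the $k$ smallest of any numbers $c_i$ equals $\max_t(kt-\sum_i\max(t-c_i,0))$. Thus $\pE$ is feasible exactly when
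\begin{equation}\label{feasible}
\sum_{i\in I}\pE\,\psi_i(\ip{a_i}{u})\ge\alpha m/8\qquad\text{for all }I\text{ with }|I|=k .
\end{equation}

First, evaluation at any $u_0$ that fits $y$ is feasible. By Lemma \ref{lem:poly}, $\psi_i\ge f_{y_i}-\one_{(y_i,\infty)}/(16\kappa)$ for $i\in B$. Since $I$ omits at most $\alpha m/8$ indices, the sum in \eqref{feasible} is at least
\[
\frac14\cdot\frac{3\alpha m}4-\frac{\delta m}{16\kappa}\ge\frac{\alpha m}8 .
\]
If the program is infeasible, we may therefore return nothing.

Second, every feasible $\pE$ has $\|Y\|_{L^d}>2\tau$. Suppose otherwise. By Lemmas \ref{lem:clt} and \ref{lem:event}(ii), all but $10^d\cdot3\cdot100^{-d}m\le\alpha m/8$ indices satisfy $|F_p(a_i)-1|\le1/4$ for every $p\in\net$. Choose $I$ among these indices. For $i\in I$ we have $Z(a_i)\le1/2$. Every nonnegative univariate polynomial $q$ of degree at most $2d-2$ is a sum of squares, so
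\[
\tfrac12\,\E q(z)\le\pE\,q(\ip{a_i}{u})\le\tfrac32\,\E q(z).
\]
Let $T=\sqrt{2\log(2/(\alpha+\delta))}\ge1$, so that $e^{-T^2/2}=\kappa\alpha/2$ and $\kappa^2T^2=2D$. The Gaussian hazard rate is increasing and is at most $T+1$ at $T$. Hence $e^{-x^2/2}\le6T\,\PP(z>x)+\kappa\alpha/2$ for all real $x$. For $i\in I\cap B$, Lemma \ref{lem:poly} now gives
\[
\pE\,\psi_i(\ip{a_i}{u})\le\frac{180\,e^{-y_i^2/2}}{\sqrt d}-\frac{\PP(z>y_i)}{32\kappa}
\le\Bigl(\frac{1080\,T}{\sqrt d}-\frac1{32\kappa}\Bigr)\PP(z>y_i)+\frac{90\kappa\alpha}{\sqrt d}\le\frac\alpha{16},
\]
because $\sqrt d\ge35000\,\kappa T$ for large $C_0$. This contradicts \eqref{feasible}.

Since $0\le Y\le1$, every feasible $\pE$ therefore has $\PP(Y(a)\ge\tau)\ge(2\tau)^d-\tau^d\ge\tau^d$. Drawing a fresh Gaussian $a$ and trying all $v_p(a)$ thus finds a unit vector $v$ with $\pE\ip{u}{v}^{8d}\ge\tau$ with probability at least $\tau^d=d^{-O(d^2)}$.

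Finally, we use the perceptron argument to reach every fitting vector. Let $\Pi(M)$ be the optimal tensor $\pE\,u^{\otimes8d}$ in \eqref{SDP}, so that $\Pi$ is the projection onto a compact convex set. Start from $M_0=\Pi(0)$. For $j=0,\dots,\lfloor4/\tau^2\rfloor$, use the pseudo-expectation that gave $M_j$ to find a unit vector $v_j$ with $\ip{M_j}{v_j^{\otimes8d}}\ge\tau$, and set
\[
M_{j+1}=\Pi\bigl(M_j-\tfrac\tau2\,v_j^{\otimes8d}\bigr).
\]
Allow $\lceil\tau^{-d}\log(5/(\tau^2\beta))\rceil$ draws for each search, and stop if one fails. All searches succeed with probability at least $1-\beta$. Return the vectors $\pm v_j$.

Suppose that all searches succeed. Let $u_0$ fit $y$, and let $U=u_0^{\otimes8d}$. Then $\Pi(U)=U$, so $\|M_0-U\|_F\le1$. If $|\ip{u_0}{v_j}|<\rho$, then $\ip{U}{v_j^{\otimes8d}}\le\tau/2$, and
\[
\|M_{j+1}-U\|_F^2\le\|M_j-U\|_F^2-\tau\ip{M_j-U}{v_j^{\otimes8d}}+\tau^2/4\le\|M_j-U\|_F^2-\tau^2/4 .
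\]
This cannot hold for all $j\le\lfloor4/\tau^2\rfloor$.
\end{proof}

We now move along these directions. Building an accurate estimate from many weakly correlated guesses is an idea from \cite{DKKTZ,DRZ}.

\begin{lemma}\label{lem:step}
There is an operation $\Step$ that makes $2^{O(d)}$ calls to Lemma \ref{lem:directions} for each $x\in\cL$ and that, on $E$, satisfies (c) whenever those calls succeed.
\end{lemma}

\begin{proof}
For $x\in\cL$, let $t_i=b_i-\ip{a_i}{x}$. Sort the numbers $|t_i|$, and select those whose rank is a multiple of $\lceil\alpha m/4\rceil$. For each selected $q>0$, take a geometric grid of ratio $1+1/(24d)$ that covers $[\alpha q/8,8q/\alpha]$. This gives $2^{O(d)}$ trial radii $r'$. For each $r'$, apply Lemma \ref{lem:directions} with $y_i=t_i/r'+s/2$. Let $\Step(\cL)$ consist of $\cL$ and all the resulting points $x+\rho r'v$.

Let $x\in\cL$ be closest to $\theta$, at distance $r$. We may assume $r>r_*$, so that $\sigma/r\le\min(s/4,\alpha/8)$. Put $u_0=(\theta-x)/r$ and $z_i=\ip{a_i}{u_0}$. Then $t_i=rz_i+\eps_i$. By Lemma \ref{lem:event}(i) and (iii), at least $\alpha m/4$ clean indices have $\alpha/4\le|z_i|\le4/\sqrt\alpha$, and hence $\alpha r/8\le|t_i|\le8r/\alpha$. Some selected $q$ lies in this interval, so some trial radius satisfies $r\le r'\le(1+\frac1{24d})r$.

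We check that $u_0$ fits the corresponding $y$. For $i\in B$ we have $|t_i/r'|\le2\sqrt d$, so $|t_i/r'-t_i/r|\le s/4$. Therefore
\[
\frac s4+\frac{\eps_i}r\le y_i-z_i\le\frac{3s}4+\frac{\eps_i}r,\qquad i\in B .
\]
Thus $y_i-z_i\in[0,s]$ for clean $i\in B$, and $y_i<z_i$ can hold for $i\in B$ only if $\eps_i<-\sigma$. A clean index lies in $B$ unless $|z_i|>\sqrt d/2$. By Lemma \ref{lem:event}(ii), this excludes at most $(2e^{-d/8}+100^{-d})m\le\alpha m/8$ indices. So $u_0$ fits $y$, and some returned $v$ has $\ip{u_0}{v}\ge\rho$. For this $v$,
\[
\|x+\rho r'v-\theta\|_2^2\le r^2-2\rho^2rr'+\rho^2(r')^2\le(1-\rho^2/2)\,r^2 .\qedhere
\]
\end{proof}

The last two lemmas construct the corruption used in Theorem \ref{thm:lower}. As in \cite{DKPPS,DRZ}, moments are matched by duality. Let $\ell\ge1$ be an integer and let $R=4\sqrt\ell$. Below, $p$ ranges over univariate polynomials of degree at most $\ell$. The first estimate in the next lemma is a classical inequality of Nikolskii type.

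\begin{lemma}\label{lem:complete}
For all $y\in\R$ and $r>0$,
\begin{equation}\label{nik}
\varphi(y)|p(y)|\le\sqrt{2\ell+1}\,\|p\|_{L^1},\qquad\int_{|z|>r}|p|\,d\gamma\le\sqrt2\,e^{\ell-r^2/4}\,\|p\|_{L^1}.
\end{equation}
If a compactly supported finite measure $\xi$ satisfies $|\int p\,d\xi|\le\frac12\|p\|_{L^1}$ for all $p$, then there is a measure $\xi'$ on $[-R,R]$ with $0\le\xi'\le2\gamma$ such that $\int p\,d(\xi+\xi')=\int p\,d\gamma$ for all $p$.
\end{lemma}

\begin{proof}
The function $w=p\varphi$ is a combination of eigenfunctions of $-\partial_x^2+x^2$ with eigenvalues at most $2\ell+1$. Thus $\int(w')^2\,dx\le(2\ell+1)\int w^2\,dx$, and
\[
\sup w^2\le\int|ww'|\,dx\le\sqrt{2\ell+1}\int w^2\,dx\le\sqrt{2\ell+1}\,\sup|w|\int|w|\,dx .
\]
This proves the first estimate. The second follows from Cauchy--Schwarz and \eqref{hyper}. At $r=R$, its right side is at most $\frac14\|p\|_{L^1}$, so
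\[
\Bigl|\int p\,d\xi-\int_{|z|>R}p\,d\gamma\Bigr|\le\tfrac34\|p\|_{L^1}\le\int_{-R}^R|p|\,d\gamma .
\]
By the Hahn--Banach theorem, the functional inside the absolute value equals $\int_{-R}^Rp\,g\,d\gamma$ for some $g$ with $|g|\le1$. Take $d\xi'=(1-g)\,d\gamma$ on $[-R,R]$.
\end{proof}

We call the probability measure $\xi+\xi'$ a \emph{completion} of $\xi$.

\begin{lemma}\label{lem:instance}
For sufficiently small $\alpha$ and all $0\le\delta\le1-\alpha$, there are an integer $\ell=\Omega(D)$ and a pair $(z,b)$ such that $z\sim\gamma$, $\PP(b=|z|)\ge2\alpha$, $\PP(b<|z|)\le\delta/2$, and $\E[h_k(z)\mid b]=0$ for $1\le k\le\ell$.
\end{lemma}

\begin{proof}
We build the joint law in two parts, using $\ell$ and a number $t\in[1,R]$ that are chosen at the end.

The first part has mass $1/8$. On it, $b$ is uniform on $[t,t+1/t]$. Given $b=y$, the law of $z$ is a completion of the atom at $y$ with mass $\varphi(y)/(2\sqrt{2\ell+1})$. Completions exist by \eqref{nik}, and the measurable selection theorem lets us choose them measurably in $y$. As $t\le4\sqrt\ell$, the atoms contribute at most $\gamma/4$ to the law of $z$. The measures $\xi'$ also contribute at most $\gamma/4$. Let $\mu$ be what remains of $\gamma$. Then $\gamma/2\le\mu\le\gamma$, and $\mu$ has the moments of $\frac78\gamma$ up to order $\ell$.

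The second part labels $\mu$ without underestimates. Let $c_j=2\sqrt2\,e^{\ell-j^2/4}$, and choose an integer $j_0>R+1$ with $\sum_{j\ge j_0}c_j\le1/4$. For $j\ge j_0$, let $\xi_j$ be the restriction of $\mu$ to $\{j<|z|\le j+1\}$. By \eqref{nik}, $\xi_j/c_j$ has a completion. Let $\mu_j$ be $c_j$ times this completion, and give it the label $b=j+1$. On $[-R,R]$, the $\mu_j$ sum to at most $\gamma/2$. Hence $\mu-\sum_j\mu_j$ is a nonnegative measure on $[-j_0,j_0]$, and we give it the label $b=j_0$. Each of these measures has moments proportional to those of $\gamma$ up to order $\ell$.

The resulting pair has $z\sim\gamma$ and the required conditional moments. Since $\varphi(t+1/t)\ge e^{-3/2}\varphi(t)$,
\[
\PP(b=|z|)\ge\frac{\varphi(t)}{125\sqrt\ell},\qquad\PP(b<|z|)\le\frac14\,\PP(t<|z|\le R)\le\frac{\varphi(t)}{2t}.
\]

If $\delta\le1250\alpha$, take $\ell=\lfloor\frac1{10}\log(1/\alpha)\rfloor=\Omega(D)$ and $t=R$. There are then no underestimates. Also $\varphi(t)\ge\alpha^{4/5}/\sqrt{2\pi}$, so $\PP(b=|z|)\ge2\alpha$ for small $\alpha$.

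If $\delta>1250\alpha$, let $t\ge1$ solve $\varphi(t)/t=\delta/5$, and take $\ell=\lfloor(t\delta/(1250\alpha))^2\rfloor$. Then $\ell\ge t^2/2$, so $t\le R$. The bounds above give $\PP(b=|z|)\ge2\alpha$ and $\PP(b<|z|)\le\delta/10$. Finally, $2t^2\ge\log(5/\delta)$, so $\ell=\Omega(D)$.
\end{proof}

\end{document}
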